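\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem*{Ass}{Assumption}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{On the price of $p$-adic classification}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Euclidean data can be classified by encoding them as $p$-adic integers and
truncating the expansions. The energy lost in this way is determined. For
Gaussian data in dimension $d$, an encoding is constructed whose infinitely
many clusterings all lie within a factor $1+O(d^{-2/3})$ of Shannon's bound.
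If $\log p\le d^{2/3}$, then no encoding attains a smaller order, whatever the
shape of its clusters. The same law holds for uniform data at high resolution.
For larger primes, the order of the loss is found for Gaussian data at bounded
rate.
\end{abstract}

\maketitle

\section{Introduction}

Data taken from a $p$-adic field come with a dendrogram. In \cite{Bradley},
Bradley adapted the split-LBG method \cite{LBG} to such data by splitting
clusters along the dendrogram in order to lower an energy, and he studied how
the outcome depends on $p$. It is now known that for ultrametric data a
hierarchy costs nothing: the optimal clusterings for all class numbers can be
chosen nested \cite{Draganov}.

The data for which split-LBG was designed are Euclidean, however. They have to
be encoded before a $p$-adic method applies, as in the image segmentation
experiments of \cite{BKK} which motivated \cite{Bradley}. An encoding by
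$p$-adic integers is a sequence of nested clusterings, one for each digit. So
behind the comparison of $p$-adic with classical classification there is the
question of how much energy the best encoding loses against clusterings which
are optimised one at a time.

\medskip
For worst-case metric data, such a price of hierarchy is a constant factor
(cf.\ \cite{AR}). For Gaussian data in $\R^d$, the question is that of
successive refinement in source coding. A single clustering with $e^{dR}$
classes can come within a factor $1+O(\log d/d)$ of Shannon's lower bound
\cite{Wyner}, and the same holds for uniform data at high resolution
\cite{Zador,GN}. In \cite{EC} it was shown that a fixed number of nested
clusterings can approach the bound simultaneously as $d\to\infty$, and a second
order version is in \cite{NIW}. For a growing number of levels, the efficient
codes of \cite{VST,NW} have a gap of order $\log\log d/\log d$. In
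\cite[Section IV-B]{VST} it is noted that the available bound on the redundancy
of successive refinement grows linearly with the number of levels, and that it
may not be tight. We know of no earlier lower bound beyond the order $\log d/d$
of a single level which is valid for arbitrary nested clusterings.

\medskip
The main result of this article is that the price is
$$
1+\Theta\bigl(d^{-2/3}\bigr).
$$
The lower bound (Theorem \ref{lower}) holds for all log-concave distributions
and all $p$ with $\log p\le d^{2/3}$. It assumes nothing about the clusters or
about the way they are found. The upper bound (Theorem \ref{upper}) holds for
Gaussian data at all levels at once, with a constant which does not grow with
the depth, and for uniform data at all deep levels. One construction serves all
primes. For $K\le d^{1/3}$ equidistant levels at bounded rate, the loss for
Gaussian data has order $(K/d)\log(2d/K^3)$ (Theorem \ref{primes}). Thus it
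grows almost linearly up to $d^{1/3}$ levels, and then stops growing.

\medskip
The exponent has a simple explanation. In a good clustering, the normalised
squared distance of a datum to its center is confined to a window whose width
$N$ is about $d$ times the loss. Along a branch of the dendrogram, this
quantity would like to perform a random walk of variance $d$. Confining it
costs entropy $d/N^2$, which is itself part of the loss. Hence $N^3$ is at
least of order $d$. The same balance governs branching walks with a barrier
\cite{Kesten,FZ}, and we have borrowed this picture. Random tree codes go back
to \cite{Jelinek}. What has to be added is, first, that no designed dendrogram
escapes the random walk, and secondly, that the cost of confinement need not
accumulate over infinitely many levels.

\medskip
Section \ref{sec-general} fixes notation, and Section \ref{sec-lower} proves
the lower bound. In Section \ref{sec-random} we build a finite dendrogram, from
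which the encoding is assembled in Section \ref{sec-encode}. Section
\ref{sec-prime} treats the role of $p$.

\section{Generalities} \label{sec-general}

\subsection{$p$-adic encodings}

\begin{dfn}
A {\em $p$-adic encoding} is a measurable map $\kappa\colon\R^d\to\Z_p$. Its
{\em clustering of level $n\ge0$} is the partition $\mathscr{C}_n$ of $\R^d$
into the preimages of the disks $b+p^n\Z_p$.
\end{dfn}

Hence $\mathscr{C}_{n+1}$ refines $\mathscr{C}_n$, and
$\#\mathscr{C}_n\le p^n$. Primality is never used, so $p$ may be any integer
$\ge2$.

\subsection{Energy and excess}
The data are given by a random vector $X\in\R^d$ with density $f$, finite
second moment and finite entropy $h=-\Ex\log f(X)$. Let $a_n$ be the centroid
of the cluster of $\mathscr{C}_n$ containing $X$. The {\em energy} of level $n$
is the classical squared error $E_n=\Ex\abs{X-a_n}^2$. Any other choice of
centers gives an upper bound for $E_n$. We define the {\em excess} $\Delta_n$ by
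$$
E_n=d\,s_n\,(1+\Delta_n),\qquad s_n:=\frac{e^{2h/d}}{2\pi e}\,p^{-2n/d}.
$$
Shannon's lower bound says that $\Delta_n\ge0$. The excess does not change when
data and clusters are rescaled. Throughout, we write
$$
w=d^{1/3},\qquad\varepsilon=d^{-1/6},\qquad\omega=(2\pi e)^{d/2},
$$
so that $w=\varepsilon\sqrt d=\varepsilon^{-2}$. The standard Gaussian measure
$\gamma$ on $\R^d$ has density
\begin{align}
\varphi(z)=\omega^{-1}e^{(d-\abs{z}^2)/2}. \label{gauss}
\end{align}
In particular, the ball of radius $\sqrt d$ has volume at most $\omega$.

\begin{exa}
By {\em Gaussian data} we mean that $X$ has law $\gamma$, and by {\em uniform
data} that $X$ is uniform on a cube of volume $\omega$. In both cases
$s_n=p^{-2n/d}$. For uniform data, the usual encoding which interleaves the
digits of the coordinates has $\Delta_n\ge\pi e/6-1>0.42$ in every dimension.
\end{exa}

The letters $c,C$ denote positive absolute constants which may change from line
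to line. Numbered constants are fixed.

\begin{Ass}
The dimension $d$ exceeds a suitable absolute constant, and the variance of
$\log f(X)$ is at most $d$.
\end{Ass}

This variance is $d/2$ for Gaussian data and $0$ for uniform data. It is at
most $d$ for every log-concave density \cite{FMW}.

\section{The energy of nested clusterings} \label{sec-lower}

Fix an encoding. Let $\iota=\log f(X)+h$, so that $\Ex\iota=0$ and
$\Ex\abs{\iota}\le\sqrt d$. Put
$$
S_n=\frac{\abs{X-a_n}^2}{2s_n}-\frac d2+\iota .
$$
Then $\Ex S_n=d\Delta_n/2$. For $A\in\mathscr{C}_n$, let $\varphi_A$ be the
Gaussian density with covariance $s_nI$ whose mean is the centroid of $A$.

\begin{lem} \label{test}
For each $A\in\mathscr{C}_n$, let $\Phi_A\ge0$ be a function on $\R^d$ with
$\int\Phi_A\varphi_A\le1$. Let $\Phi$ equal $\Phi_A$ on $A$. Then
$$
\Ex\log\Phi(X)\le\Ex S_n.
$$
Furthermore, $\Ex\abs{S_n}\le\Ex S_n+1$.
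\end{lem}

\begin{proof}
For $X\in A$ we have $e^{-S_n}=p^{-n}\varphi_A(X)/f(X)$. As there are at most
$p^n$ clusters, $\Ex\,e^{-S_n}\Phi(X)\le1$, and Jensen's inequality gives the
first claim. The choice $\Phi=1$ gives $\Ex\,e^{-S_n}\le1$, so the negative
part of $S_n$ has mean at most $1/e$.
\end{proof}

\begin{lem} \label{core}
Let $n_0<\dots<n_K$ be equidistant levels, and $y=(n_1-n_0)\log p$. Assume
$y\ge w^2$ and $Ky\le d$. If $1\le N\le w$ and $\Ex S_{n_i}\le N$ for all $i$,
then
$$
N\ge K\left(\frac12\log\frac{\sqrt y}{N}-C\right)-2\log d.
$$
\end{lem}

\begin{proof}
Notice that $K\le w$. Write $\sigma_i=s_{n_i}$, and rescale so that
$\sigma_K=1$. Then $1\le\sigma_i\le e^2$ and $\sigma_{i-1}-\sigma_i\ge2y/d$.
Let
$$
R_i=X-a_{n_i},\qquad v_i=a_{n_i}-a_{n_{i-1}}=\Ex[R_{i-1}\mid\mathscr{C}_{n_i}].
$$
From $\abs{R_i}^2=\sigma_i(d+2S_{n_i}-2\iota)$ and Lemma \ref{test} we obtain
\begin{align}
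\abs{R_{i-1}}^2-\abs{R_i}^2=(\sigma_{i-1}-\sigma_i)(d-2\lfloor\iota\rfloor)+\eta_i,
\qquad\Ex\abs{\eta_i}\le CN. \label{increment}
\end{align}

We first show that most $v_i$ are long and point in new directions. The
conditional expectation of the left side of (\ref{increment}) given
$\mathscr{C}_{n_i}$ is $\abs{v_i}^2$. Since $\Ex\abs{\iota}=o(d)$ and
$N=o(y)$, Markov's inequality gives $\abs{v_i}^2\ge3y/2$ with probability
$1-o(1)$ as $d\to\infty$. Let $\Pi_i$ be the orthogonal projection onto the
span of $v_1,\dots,v_{i-1}$. It has rank at most $K$ and is constant on the
clusters of level $n_{i-1}$. Lemma \ref{test} applies at that level to
$$
\Phi=2^{-K/2}\exp\bigl(\abs{\Pi_iR_{i-1}}^2/4\sigma_{i-1}\bigr),
$$
and yields
$$
\Ex\abs{\Pi_iv_i}^2\le\Ex\abs{\Pi_iR_{i-1}}^2\le C(N+K)=o(y).
$$
Call $i$ {\em good} if $\abs{v_i-\Pi_iv_i}^2\ge y$. We have shown that each
$i\in\{1,\dots,K\}$ is good with probability at least $1/2$.

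Now fix $A\in\mathscr{C}_{n_K}$. This fixes all centers $a_{n_i}$ and the set
of good indices. For $j\in\Z$, the function
$$
\eta_{i,j}(x)=\abs{x-a_{n_{i-1}}}^2-\abs{x-a_{n_i}}^2-(\sigma_{i-1}-\sigma_i)(d-2j)
$$
is affine with gradient $2v_i$, and $\eta_i=\eta_{i,\lfloor\iota\rfloor}(X)$ on
$A$. Let $i$ be good. Under $\varphi_A$, and given
$\eta_{1,j},\dots,\eta_{i-1,j}$, the variable $\eta_{i,j}$ is Gaussian with
standard deviation at least $2\sqrt y$. So the conditional mean of
$e^{-\abs{\eta_{i,j}}/N}$ is at most $N/\sqrt y$. Consequently,
$$
\Phi_A=\sum_{j\in\Z}\frac{e^{-\abs{j}/d}}{3d}
\prod_{i\text{ good}}\frac{\sqrt y}{N}\,e^{-\abs{\eta_{i,j}}/N}
$$
satisfies $\int\Phi_A\varphi_A\le1$. Apply Lemma \ref{test}, and keep only the
term $j=\lfloor\iota\rfloor$. As $\sqrt y\ge N$, we get
$$
N\ge\frac K2\log\frac{\sqrt y}{N}-\sum_{i=1}^K\frac{\Ex\abs{\eta_i}}{N}-\log(3d)-1,
$$
and the claim follows from (\ref{increment}).
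\end{proof}

\begin{thm} \label{lower}
Let $\log p\le d^{2/3}$. For every $p$-adic encoding and every level $n_0$,
there is a level $n$ with $n_0\le n\le n_0+d/\log p$ and
$$
\Delta_n\ge c\,d^{-2/3}.
$$
\end{thm}

\begin{proof}
Take $K=\lfloor w/2\rfloor$ and levels at distance $\lceil w^2/\log p\rceil$.
Then $w^2\le y\le2w^2$ and $Ky\le d$. If $\Ex S_{n_i}\le\delta w$ for all $i$,
then Lemma \ref{core} gives
$$
\delta w\ge K\bigl(\tfrac12\log(1/\delta)-C\bigr)-2\log d.
$$
This is false for a small absolute $\delta>0$ and large $d$. Hence
$\Delta_{n_i}>2\delta w/d$ for some $i$.
\end{proof}

\begin{rem} \label{onlynested}
The proof uses only that the $\mathscr{C}_n$ are nested and that
$\#\mathscr{C}_n\le p^n$. The number of children of a single cluster is
irrelevant.
\end{rem}

\section{A random dendrogram} \label{sec-random}

We now construct a deep binary tree of centers which is good for a set of data
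of not too small volume. Its branches are sampled from a process in which a
center moves towards the datum at a prescribed pace.

\subsection{Two facts on Brownian motion}
Both lemmas are standard. The argument for the second is that of \cite{KL}.

\begin{lem} \label{tube}
Let a real Brownian motion with drift start in $[-y/2,y/2]$, and let the drift
be bounded by $2/y$ inside $[-y,y]$. During any given time of length at most
$y^2$, the process stays in $[-y,y]$ and ends in $[-y/2,y/2]$ with probability
at least $c$.
\end{lem}

\begin{proof}
By scaling, let $y=1$. The claim is clear without drift. The Girsanov density
which removes the drift up to the exit time has bounded second moment. By the
Cauchy--Schwarz inequality, the probability with drift is therefore at least $c$
times the square of the probability without.
\end{proof}

\begin{lem} \label{cover}
Let $(\beta_s)_{1\le s\le d^4}$ be a real Brownian motion with $\beta_1=0$, and
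put $\|\beta\|=\sup_s\abs{\beta_s}s^{-3/4}$. For each constant $C'$ there are
at most $e^{C''w}$ disjoint sets of paths, each of diameter at most
$6\varepsilon$, whose union has probability at least $1-e^{-C'w}$. Here $C''$
depends only on $C'$.
\end{lem}

\begin{proof}
Let $\mu$ be the law of $\beta$, and $\mathcal{K}$ the ball of radius
$\varepsilon$ around $0$. On $[2^k,2^{k+1}]$, apply Lemma \ref{tube} with
$y=\varepsilon2^{3k/4}$ to $\lceil w2^{-k/2}\rceil$ consecutive intervals. In
total there are $O(w+\log d)$ intervals, so $\mu(\mathcal{K})\ge e^{-Cw}$. Let
$H$ be the Cameron--Martin ball of radius $r$. Borell's inequality
\cite{Borell} states that
$\mu(\mathcal{K}+H)\ge F(F^{-1}(\mu(\mathcal{K}))+r)$, where $F$ is the normal
distribution function. This is at least $1-e^{-C'w}$ for some $r=O(\sqrt w)$.
By the Cameron--Martin formula and the symmetry of $\mathcal{K}$, we have
$\mu(g+\mathcal{K})\ge e^{-r^2/2}\mu(\mathcal{K})$ for $g\in H$. So a maximal
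subset of $H$ with mutual distances above $2\varepsilon$ has at most $e^{C''w}$
elements. The balls of radius $3\varepsilon$ around them cover
$\mathcal{K}+H$, and it remains to make them disjoint.
\end{proof}

\subsection{Moving cluster centers}
Let $B$ be a standard Brownian motion in $\R^d$, with law $\bM$. For
$\theta\ge0$ put
$$
X=B(1),\qquad a_\theta=B(1)-B(e^{-\theta}),\qquad U_\theta=e^{\theta/2}(X-a_\theta).
$$
Let $Y_\theta=(a_t)_{t\le\theta}$ be the {\em path of centers}. It starts at
$a_0=0$. The vector $U_\theta$ has law $\gamma$ and is independent of
$Y_\theta$. The pair $(X,Y_\theta)$ carries the same information as
$(U_t)_{t\le\theta}$.

The process $U$ is a stationary Ornstein--Uhlenbeck process. Its norm
$\rho=\abs{U}$ is a reversible diffusion with stationary density $\chi(r)$
proportional to $r^{d-1}e^{-r^2/2}$, namely a Brownian motion with drift
$\frac12(\log\chi)'$. Write $I_y=[\sqrt d-y,\sqrt d+y]$. On $I_1$ we have
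$\abs{(\log\chi)'}\le3$ and $c\le\chi\le C$.

The semigroup of $\rho$ killed outside $I_y$ has norm $e^{-\lambda(y)t}$ on
$L^2(\chi)$, where $\lambda(y)$ is the infimum of
$\frac12\int g'^2\chi\big/\int g^2\chi$ over functions $g$ vanishing outside
$I_y$. Let $\lambda=\lambda(\varepsilon)$. A tent function shows
$\lambda\le Cw$. Dilating test functions about $\sqrt d$ shows
$\lambda(y)\le(y'/y)^2e^{6(y'-y)}\lambda(y')$ for $y<y'\le1$. Hence
\begin{align}
\lambda(\varepsilon(1+\eta))\ge\lambda\,(1-8\eta)
\quad\text{if $\eta\ge0$ and $\varepsilon(1+\eta)\le1$.} \label{eigen}
\end{align}
Let $\psi\ge0$ be the eigenfunction for $\lambda$ with $\int\psi^2\chi=1$. It
satisfies $\psi^2\le2\varepsilon\int\psi'^2\le Cw$. The process
$$
H_\theta=e^{\lambda\theta}\,\psi(\rho_0)\,\psi(\rho_\theta)\,
\mathbf{1}\{\rho_t\in I_\varepsilon\text{ for all }t\le\theta\}
$$
is a martingale of mean $1$ for the filtration of $U$. Fix a horizon $T$, and
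let $\bP=H_T\bM$. For $\theta\le T$, the law of $(X,Y_\theta)$ under $\bP$ is
its law under $H_\theta\bM$. No constant below depends on $T$ or $\theta$.

The density $H_\theta$ grows like $e^{\lambda\theta}$. Our aim is to show that
all of it, except for a factor $e^{Cw}$, is carried by the centers. The reason
is that the datum can be moved within a large set while its normalised
distances to old centers hardly change. To make this precise, fix
$\theta\le T$ and put
$$
R_t=e^{\theta/2}B(e^{t-\theta}),\qquad D_t(\xi)=\abs{R_t+\xi}^2-\abs{R_t}^2
\qquad(t\ge0,\ \xi\in\R^d).
$$
For $t\le\theta$ we have
$R_t=e^{\theta/2}(X-a_{\theta-t})=e^{t/2}U_{\theta-t}$. So $t$ is the age of a
center, and $\xi$ is a displacement of the datum.

\begin{lem} \label{room}
There is a constant $C_1$ such that, with $\bP$-probability at least
$1-e^{-w}$, the set
$$
\Xi=\{\xi\in\R^d\mid\abs{D_t(\xi)}\le C_1we^{3t/4}\text{ for all }t\in[0,\theta]\}
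$$
has volume at least $\omega e^{-Cw}$.
\end{lem}

\begin{proof}
Under $\bM$, $R_t$ is a Brownian motion at time $e^t$. Put
$r_t=e^{-t/2}\abs{R_t}$. This process has the same law as $\rho$. The skew
product decomposition \cite[\S7.15]{IM} says that
$$
R_t=\abs{R_t}\,\Theta(u(t)),\qquad u(t)=\int_0^t\frac{d}{r_s^2}\,\mathrm{d}s,
$$
where $\Theta$ is a stationary Brownian motion on the unit sphere, run at speed
$1/d$ and independent of $r$. As $H_\theta$ is a function of $r$, the law of
$\Theta$ is the same under $\bM$ and under $H_\theta\bM$. We reduce the claim
to a property of $\Theta$, which can then be checked under $\bM$.

\smallskip
{\em Reduction to $\Theta$.} Define
$$
D^*_u(\xi)=2\sqrt d\,e^{u/2}\langle\Theta(u),\xi\rangle+\abs{\xi}^2.
$$
Let $t\le4\log d$, and suppose that
\begin{align}
\bigl|r_s-\sqrt d\,\bigr|\le\min(\varepsilon e^{s/8},1)\quad\text{for all $s\le t$.}
\label{funnel}
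\end{align}
Then $u(t)-t=O(we^{t/8}/d)$, which is $o(1)$. Likewise, the ratio
$\alpha=\abs{R_t}/(\sqrt d\,e^{u(t)/2})$ is $1+O(we^{t/8}/d)$. For
$\abs{\xi}\le3\sqrt d$ it follows that
\begin{align}
D_t(\xi)=\alpha D^*_{u(t)}(\xi)+(1-\alpha)\abs{\xi}^2
=\alpha D^*_{u(t)}(\xi)+O(we^{t/8}). \label{compare}
\end{align}
With a constant $C_2\ge1$ chosen below, let
$$
\Xi^*=\{\xi\mid\abs{\xi}\le3\sqrt d\text{ and }
\abs{D^*_u(\xi)}\le C_2we^{3u/4}\text{ for all }u\ge0\}.
$$
This set depends only on $\Theta$. The conditions with $u\ge3\log d$ are
automatic, because $\abs{D^*_u(\xi)}\le15de^{u/2}$.

Under $H_\theta\bM$ we have $r_t\in I_\varepsilon$ for all $t\le\theta$. Then
$\Xi^*\subseteq\Xi$ for a suitable $C_1$. Indeed, for $t\le4\log d$ this
follows from (\ref{compare}), and for larger $t$ from
$\abs{D_t(\xi)}\le21de^{t/2}$. It remains to show that
$\vol\Xi^*\ge\omega e^{-Cw}$ with $\bM$-probability at least $1-e^{-w}$.

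\smallskip
{\em The volume of $\Xi^*$.} Let $\mathcal{E}$ be the event (\ref{funnel}) with
$t=4\log d$. It is independent of $\Theta$, so we may condition on it. We have
$r_0\in I_{\varepsilon/2}$ with probability at least $c\varepsilon$. On
$[k,k+1]$, apply Lemma \ref{tube} to $\lceil y^{-2}\rceil$ consecutive
intervals, where $y=\min(\varepsilon e^{k/8},1)$. This gives
$\bM(\mathcal{E})\ge e^{-C_3w}$. Put $\delta=\frac12e^{-(C_3+1)w}$.

Write $R_t=Z+b(e^t)$, where $Z=R_0$ has law $\gamma$, and $b$ is an independent
Brownian motion with $b(1)=0$. For $z\ne0$, let
$\beta^z_s=\langle b(s),z\rangle/\abs{z}$. Then $\beta^Z$ is a real Brownian
motion. Lemma \ref{cover} gives sets $\mathcal{K}_1,\dots,\mathcal{K}_m$ with
$m\le e^{Cw}$, one of which contains $\beta^Z$ except with probability
$\delta$. Given $b$, put
$$
F_i=\{z\mid\abs{z}\in I_\varepsilon,\ \beta^z\in\mathcal{K}_i\}.
$$
As $Z$ is independent of $b$, it lies in some $F_i$ with $\gamma(F_i)<\delta/m$
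with probability at most $\delta$. Hence, given $\mathcal{E}$, with probability
at least $1-2\delta/\bM(\mathcal{E})\ge1-e^{-w}$ we have $Z\in F_i$ for an $i$
with $\gamma(F_i)\ge\delta/m$. By (\ref{gauss}), this $F_i$ has volume at least
$\omega e^{-Cw}$.

Let $z\in F_i$ and $\xi=z-Z$, so that $\abs{\xi}\le3\sqrt d$. For
$s=e^t\le d^4$,
$$
D_t(\xi)=\abs{z}^2-\abs{Z}^2+2\abs{z}\,(\beta^z_s-\beta^Z_s)
+2(\abs{z}-\abs{Z})\,\beta^Z_s .
$$
Here $\abs{\beta^z_s-\beta^Z_s}\le6\varepsilon s^{3/4}$, and on $\mathcal{E}$
we have $\abs{\beta^Z_s}\le\abs{b(s)}\le4\sqrt{ds}$. So
$\abs{D_t(\xi)}\le Cwe^{3t/4}$. Since $u(4\log d)\ge3\log d$, equation
(\ref{compare}) gives $\xi\in\Xi^*$ for a suitable absolute $C_2$. Thus
$\Xi^*\supseteq F_i-Z$.
\end{proof}

Let $g_\theta=\Ex_{\bM}[H_\theta\mid Y_\theta]$ be the density of the law of
$Y_\theta$ under $\bP$ with respect to its law under $\bM$. Regard $H_\theta$
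as a function of $(X,Y_\theta)$. Then the conditional density of $X$ given
$Y_\theta$ under $\bP$ is
\begin{align}
f_\theta(x)=e^{d\theta/2}\,\varphi\bigl(e^{\theta/2}(x-a_\theta)\bigr)\,
\frac{H_\theta(x,Y_\theta)}{g_\theta}. \label{posterior}
\end{align}
It vanishes unless $e^{\theta/2}\abs{x-a_\theta}\in I_\varepsilon$.

\begin{lem} \label{forget}
For each $\theta\le T$, with $\bP$-probability at least $1-2e^{-w}$,
$$
f_\theta(X)\le\omega^{-1}e^{d\theta/2+Cw}.
$$
\end{lem}

\begin{proof}
Let $\mathcal{W}$ be the event that
$\bigl|\rho_{\theta-t}-\sqrt d\,\bigr|\le\varepsilon(1+2C_1e^{-t/4})$ for all
$t\in[0,\theta]$. Cut $[0,\theta]$ at the integers, and multiply the norms of
the killed semigroups. By (\ref{eigen}),
$$
\bM(\mathcal{W})\le\exp\Bigl(-\lambda\theta+16\,C_1\lambda\sum_{k\ge0}e^{-k/4}\Bigr)
\le e^{-\lambda\theta+Cw}.
$$

Take $(X,Y_\theta)$ from $\bP$, keep $Y_\theta$, and replace $X$ by
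$X+e^{-\theta/2}\xi$ with $\xi\in\Xi$. This changes $\rho_{\theta-t}^2$ by at
most $C_1we^{-t/4}$, so the new pair lies in $\mathcal{W}$. The case $t=0$ and
(\ref{gauss}) also show that $\varphi\ge\omega^{-1}e^{-Cw}$ on $R_0+\Xi$. By
Lemma \ref{room}, it follows that
\begin{align}
\bM(\mathcal{W}\mid Y_\theta)\ge\gamma(R_0+\Xi)\ge e^{-C_4w} \label{feasible}
\end{align}
with $\bP$-probability at least $1-e^{-w}$.

Let $\mathcal{F}$ be the set of paths of centers with
$\bM(\mathcal{W}\mid Y_\theta)\ge e^{-C_4w}$. Markov's inequality gives
$\bM(\mathcal{F})\le e^{C_4w}\bM(\mathcal{W})\le e^{-\lambda\theta+C_5w}$.
Therefore
$$
\bP\bigl(Y_\theta\in\mathcal{F},\ g_\theta<e^{\lambda\theta-(C_5+1)w}\bigr)
\le e^{\lambda\theta-(C_5+1)w}\,\bM(\mathcal{F})\le e^{-w}.
$$
Together with (\ref{feasible}), this shows
$g_\theta\ge e^{\lambda\theta-Cw}$ with probability at least $1-2e^{-w}$. Now
insert this and $H_\theta\le Cwe^{\lambda\theta}$ into (\ref{posterior}), where
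$\varphi\le\omega^{-1}e^w$.
\end{proof}

\subsection{Branching}
The next lemma is a second moment argument of the kind familiar from branching
random walks. It is stated in a general form, as it is needed again in Section
\ref{sec-prime}.

\begin{lem} \label{branching}
Let $X\in\R^d$ and $Y_1,\dots,Y_K$ be random variables, and assume that $X$ has
a conditional density $f_k$ given $Y_1,\dots,Y_k$, for $0\le k\le K$. Take a
rooted tree of depth $K$ with $m_k$ vertices at depth $k$, in which vertices of
equal depth have equally many children. Assume that, with probability at least
$1/2$,
$$
f_k(X)\le\Lambda m_k\quad\text{for all $k$.}
$$
Then the vertices of depth $k$ can be labelled by values of $Y_k$ in such a way
that the set $G$ of all $x$ for which some branch has
$f_0(x),\dots,f_K(x)>0$ satisfies
$$
\vol G\ge\frac1{2(K+1)\Lambda}.
$$
\end{lem}

\begin{proof}
Label the children of each vertex independently, according to the conditional
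law given the labels of their ancestors. Write $f_v$ for the conditional
density belonging to a vertex $v$. Call a leaf {\em admissible} for $x$ if
$0<f_k(x)\le\Lambda m_k$ all along its branch, and put
$$
W(x)=\frac1{m_K}\sum_{\ell\text{ admissible for }x}f_\ell(x).
$$
By assumption, $\int\Ex W(x)\,\mathrm{d}x\ge1/2$. Let $\ell,\ell'$ be leaves
whose last common ancestor $v$ has depth $k$. Given the labels on the branch of
$\ell$, the mean of $f_{\ell'}(x)$ is $f_v(x)$ for almost all $x$. This is at
most $\Lambda m_k$ if $\ell$ is admissible. For given $\ell$ and $k$ there are
at most $m_K/m_k$ such $\ell'$. Hence $\Ex W(x)^2\le(K+1)\Lambda\,\Ex W(x)$. By
the Cauchy--Schwarz inequality, $W(x)>0$ has probability at least
$\Ex W(x)/((K+1)\Lambda)$. Integration over $x$ bounds the mean volume of $G$.
\end{proof}

\begin{lem} \label{tree}
There are a binary tree of depth $d^{12}$, centers $a_v\in\R^d$ at its vertices
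with center $0$ at the root, and a set $G\subseteq\{\abs{x}\in I_\varepsilon\}$
of volume at least $\omega e^{-Cw}$, such that each $x\in G$ has a branch
$(v_k)$ with
$$
\abs{x-a_{v_k}}\le2^{-k/d}(\sqrt d+\varepsilon)\quad\text{for all $k\le d^{12}$.}
$$
\end{lem}

\begin{proof}
Let $K=d^{12}$, $\theta_k=(2k/d)\log2$ and $T=\theta_K$. Apply Lemma
\ref{branching} to the paths $Y_{\theta_k}$ under $\bP$, with $m_k=2^k$ and
$\Lambda=\omega^{-1}e^{Cw}$. Its assumption holds by Lemma \ref{forget}, since
$2(K+1)e^{-w}\le1/2$. Let $a_v$ be the end point of the path labelling $v$.
\end{proof}

\section{Encoding Euclidean data} \label{sec-encode}

\subsection{An infinite dendrogram}
We will cover the data by copies of $G$. Two simple observations are used.
First, if a random set contains each of $m$ given points with probability at
least $\beta$, then some $\lceil(1+\log m)/\beta\rceil$ instances of it cover
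all these points. Secondly, let $G\subseteq\{\abs{z}\in I_y\}$ with
$y\le\varepsilon$. Let $O$ be a uniformly random orthogonal map, and
$\log\alpha$ uniform on $[-1,1]$. Then
\begin{align}
\text{the probability that }x\in\alpha OG\text{ is at least }
\frac{\vol G}{2d\,\omega}\,e^{-y\sqrt d}, \label{similar}
\end{align}
provided that $\sqrt d/2\le\abs{x}\le2\sqrt d$. Indeed, $(\alpha O)^{-1}x$ has
density $\abs{z}^{-d}/(2dV_d)$ on a shell containing $G$, where
$V_d\le\omega d^{-d/2}$ is the volume of the unit ball.

\smallskip
Let $\Omega=\{\sqrt d\le\abs{x}<e^{1/d}\sqrt d\}$, and let $\mathscr{D}_j$ be
the grid of cubes with side $2^{-j}$. Let $q$ be the least integer with
$2^q\ge d^2$, and $J=d^{10}$. The following construction follows the tree of
Lemma \ref{tree} for a long time, pauses, and starts afresh inside each cube of
a fine grid. Different parts of the data pause at different times.

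\begin{alg}[Nested partitions] \rm \label{nest}
{\em Input.} A probability measure $\mu$ on $\Omega$ with a density.

\medskip\noindent
{\em Step $0$.} Divide $\Omega$ into parts $\Omega_1,\dots,\Omega_J$ of equal
measure. Treat each $\Omega_i$ separately as follows, with
$j_t=2q\,(i+(t-1)J)$ for $t\ge1$.

\medskip\noindent
{\em Step $1$.} Cover the midpoints of the cubes of $\mathscr{D}_{j_1}$ which
meet $\Omega$ by as few sets $\alpha OG$ as possible. Each of these sets
carries a copy of the tree. Assign to each cube a copy and a branch belonging
to its midpoint. For $0\le k\le d(j_1-q)$, the cell of $\mathscr{P}_k$
containing $x\in\Omega_i$ is determined by the copy and the vertex of depth $k$
assigned to the cube of $x$. Its center is the center at that vertex.

\medskip\noindent
{\em Step $t+1$.} For $d(j_t-q)<k<d(j_t+q)$, {\em pause}: keep cells and
centers unchanged. For each cube of $\mathscr{D}_{j_t}$ meeting $\Omega$, cover
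the midpoints of its subcubes in $\mathscr{D}_{j_{t+1}}$ by as few translates
of $2^{-j_t-q}G$ as possible, and assign copies and branches as before. For
$d(j_t+q)\le k\le d(j_{t+1}-q)$, a cell of $\mathscr{P}_k$ is determined by the
cube of $\mathscr{D}_{j_t}$, the copy, and the vertex of depth $k-d(j_t+q)$.
That vertex provides the center.

\medskip\noindent
{\em Output.} Nested partitions $\mathscr{P}_0,\mathscr{P}_1,\dots$ of
$\Omega$, with a center for each cell.
\end{alg}

\begin{lem} \label{nested}
Let $r_k=2^{-k/d}\sqrt d$. Then $\#\mathscr{P}_k\le2^ke^{C_6w}$. Every point
lies within $8d^4r_k$ of its center in $\mathscr{P}_k$, and the mean squared
distance under $\mu$ is at most $(1+Cw/d)\,r_k^2$.
\end{lem}

\begin{proof}
No step needs a depth above $2qJd\le d^{12}$, and each covering concerns at
most $\exp(d^{13})$ points. By (\ref{similar}), $e^{Cw}$ copies suffice in Step
1. In Step $t+1$, write $j=j_t$. Choose the translation uniformly from the
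cube, enlarged by $2\sqrt d\,2^{-j-q}$ on all sides. The enlargement at most
doubles the volume, so a given midpoint is covered with probability at least
$2^{-dq-1}\vol G$. Hence $2^{dq}\omega^{-1}e^{Cw}$ copies per cube suffice. The
cubes of $\mathscr{D}_j$ meeting $\Omega$ lie in the ball of radius
$e^{2/d}\sqrt d$, so their number is at most $e^22^{dj}\omega$. Multiplying
these two numbers by $J\,2^{k-d(j+q)}$ gives the bound on $\#\mathscr{P}_k$.

Outside the pauses, a midpoint lies within $(1+Cw/d)r_k$ of its center. In Step
1, this uses that $\alpha=1+O(w/d)$ for every copy containing a midpoint. A
datum lies within $r_k/d^2$ of its midpoint. During a pause, the distance is
therefore at most $2\cdot2^{2q}r_k\le8d^4r_k$. At each level $k$, at most one
$\Omega_i$ pauses. It contributes at most $64d^8r_k^2/J$ to the mean.
\end{proof}

\subsection{From partitions to digits}
The cells of $\mathscr{P}_k$ may have many children. In order to obtain digits,
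assign to the cells nested subintervals of $[0,1]$ whose lengths are their
measures. The lengths tend to $0$, because the diameters do and $\mu$ has a
density. This defines a map $\tau_\mu\colon\Omega\to[0,1]$ which takes $\mu$ to
Lebesgue measure. Up to null sets, each cell is the preimage of its interval.

\begin{lem} \label{digits}
Divide $\R$ into intervals of any common length $\delta>0$. Then each interval
can be given a center in $\R^d$, equal to $0$ for intervals not contained in
$[0,1]$, such that the mean squared distance from $x$ to the center of the
interval containing $\tau_\mu(x)$ is at most $(1+Cw/d)\,d\,\delta^{2/d}$.
\end{lem}

\begin{proof}
If $\delta>e^{-(C_6+1)w}$, take all centers equal to $0$. Otherwise, let $k$ be
maximal with $2^k\delta\le e^{-(C_6+1)w}$. Then
$r_k^2\le(1+Cw/d)\,d\,\delta^{2/d}$. An interval lying inside that of a cell of
$\mathscr{P}_k$ receives the center of this cell. These intervals contribute at
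most $(1+Cw/d)r_k^2$.

For any other interval, let $j\le k$ be the first level at which it lies inside
no cell's interval. Give it the center of its cell in $\mathscr{P}_{j-1}$, or
$0$ if $j=0$. The distances are then at most $Cd^4r_j$. The intervals with a
given $j$ have total length at most
$\delta(\#\mathscr{P}_j+1)\le2^{j-k+1}e^{-w}$. Their contribution is at most
$$
Cd^8e^{-w}r_k^2\sum_{j\le k}2^{-(k-j)(1-2/d)}\le r_k^2/d. \qedhere
$$
\end{proof}

A map $\tau\colon\R^d\to[0,1]$ yields a $p$-adic encoding for every $p$. Namely,
if $\tau(x)=\sum_{i\ge0}\alpha_ip^{-i-1}$ is the expansion in base $p$, put
$\kappa(x)=\sum_{i\ge0}\alpha_ip^i$. The clusters of level $n$ are the
preimages of consecutive intervals of length $p^{-n}$.

\begin{thm} \label{upper}
For Gaussian data there is a map $\tau\colon\R^d\to[0,1]$ such that, for every
$p$, the associated $p$-adic encoding satisfies
$$
\Delta_n\le C\,d^{-2/3}\quad\text{for all $n\ge0$.}
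$$
For uniform data, the same is true for all sufficiently large $n$.
\end{thm}

\begin{proof}
The shells $e^{m/d}\Omega$, $m\in\Z$, partition $\R^d\setminus\{0\}$. Divide
$[0,1]$ into intervals whose lengths $\ell_m$ are proportional to $1/(1+m^2)$.
On the $m$-th shell, let $\tau$ be the map $\tau_\mu$ for the conditional law
$\mu$ of $e^{-m/d}X$, rescaled to the $m$-th interval. Apply Lemma \ref{digits}
with $\delta=p^{-n}/\ell_m$. A cluster meeting several shells receives the
center $0$ from each of them, so the choices are consistent. Let $m(X)$ be the
index of the shell containing $X$. By the Cauchy--Schwarz and Jensen
inequalities,
$$
\frac{p^{2n/d}E_n}{1+Cw/d}\le\Ex\bigl[\abs{X}^2\ell_{m(X)}^{-2/d}\bigr]
\le\bigl(\Ex\abs{X}^4\bigr)^{1/2}\bigl(\Ex\,\ell_{m(X)}^{-1}\bigr)^{2/d}
\le(d+1)(Cd^2)^{2/d}.
$$
The right side is $d\,(1+O(\log d/d))$, which proves the first claim.

For uniform data, let $\Omega$ be the cube. Omit Step 1 of Algorithm
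\ref{nest}, and leave $\Omega_i$ undivided below level $d(j_1+q)$. For $j\ge q$,
the number of cubes of $\mathscr{D}_j$ meeting $\Omega$ is again at most
$e^22^{dj}\omega$. So Lemma \ref{nested} holds, except for the distance bounds
at finitely many levels. In the proof of Lemma \ref{digits}, these levels
contribute $O(\delta)=o(\delta^{2/d})$ as $\delta\to0$ with $d$ fixed. Now take
$\tau=\tau_\mu$ and $\delta=p^{-n}$.
\end{proof}

\begin{rem}
Take $p=2$, and split one cluster at a time. This gives nested clusterings for
all class numbers at the cost of a further factor $2^{2/d}$. For uniform data,
the optimal clusterings with large class numbers have excess $O(\log d/d)$
\cite{Zador,GN}. In view of Remark \ref{onlynested}, the best hierarchy of any
kind therefore exceeds the optimal energy by a factor whose upper limit over
the class numbers is $1+\Theta(d^{-2/3})$.
\end{rem}

\section{Dependence on the prime $p$} \label{sec-prime}

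A larger prime imposes fewer levels, and so one may expect it to lower the
price. In order of magnitude, this happens only for very large primes. We write
$\asymp$ for equality up to absolute constant factors.

\begin{thm} \label{primes}
Let the infima run over all $p$-adic encodings.
\begin{enumerate}
\item Let $\log p\le d^{2/3}$. Then $\inf\sup_n\Delta_n\asymp d^{-2/3}$ for
Gaussian data, and $\inf\limsup_n\Delta_n\asymp d^{-2/3}$ for uniform data.
\item Let $d^{2/3}\le\log p\le d$, and let $K=\lfloor d/\log p\rfloor$ be the
last level with $p^K\le e^d$. Then, for Gaussian data,
$$
\inf\,\max_{n\le K}\Delta_n\asymp\frac Kd\,\log\frac{2d}{K^3}.
$$
\end{enumerate}
\end{thm}

\begin{proof}
The first part combines Theorems \ref{lower} and \ref{upper}. For the second,
put $L=\log(2d/K^3)$. As $K\le w$, we have $L\ge\log2$ and
$c\log d\le KL\le Cw$.

\smallskip
{\em Lower bound.} Assume $\Ex S_n\le N:=\delta KL$ for all $n\le K$, where
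$\delta$ is a small absolute constant. Lemma \ref{core} applies to the levels
$0,\dots,K$, with $y=\log p\ge d/2K$. Here
$$
\frac{\sqrt y}{N}\ge\frac{e^{L/2}}{2\delta L}\ge\frac{e^{L/4}}{8\delta},
$$
so $N\ge KL/8-2\log d$ for small $\delta$. If $K\ge64$, then $KL\ge32\log d$,
and this is a contradiction.

If $K<64$, consider level $K$ alone, for which $s_K\le1/e$. On a cluster $A$,
$S_K=\abs{x-a_K}^2/2s_K-\abs{x}^2/2$. Under $\varphi_A$, this is a constant
plus $(1-s_K)/2$ times a non-central chi-square variable with $d$ degrees of
freedom. Its density is thus at most $C/\sqrt d$. Lemma \ref{test} with
$\Phi=(c\sqrt d/N)e^{-\abs{S_K}/N}$ gives $N\ge\log(c\sqrt d/N)-2$. This
contradicts $N\le128\,\delta\log d$.

\smallskip
{\em Upper bound.} Let $p_1\in[\sqrt p,p]$ be an integer, to be chosen later.
Put $m_0=1$, $m_k=p_1p^{k-1}$ and $\theta_k=(2/d)\log m_k$. The differences
$\theta_k-\theta_{k-1}$ lie in $[1/2K,2/K]$. Let $y=K/\sqrt d$, and let
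$\mathcal{T}$ be the event that $\rho_{\theta_k}\in I_y$ for $0\le k\le K$.
During one step, a driftless Brownian motion starting in $I_y$ stays in $I_1$
and ends in $I_y$ with probability at least $cy\sqrt K$. Removing the drift as
in Lemma \ref{tube}, we find
$$
\bM(\mathcal{T})\ge cy\,(cK^3/d)^K\ge e^{-CKL}.
$$

Now use $\bM(\,\cdot\mid\mathcal{T})$ in place of $\bP$. Then
(\ref{posterior}) holds with $H_\theta$ replaced by
$\bM(\mathcal{T}\mid X,Y_\theta)/\bM(\mathcal{T})\le e^{CKL}$. The event
$g_{\theta_k}<1/(2K+2)$ has probability at most $1/(2K+2)$. So Lemma
\ref{branching} applies with $\Lambda=\omega^{-1}e^{CKL}$. It gives a tree and
a set $G\subseteq\{\abs{x}\in I_y\}$ of volume at least $\omega e^{-CKL}$, each
point of which has a branch with distances at most $m_k^{-1/d}(\sqrt d+y)$.
For $x$ in a copy $\alpha OG$, the distances are at most
$m_k^{-1/d}\abs{x}(1+CK/d)$.

By (\ref{similar}), there are $Q=\lceil e^{CKL}\rceil$ copies such that the
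uncovered data contribute at most $1$ to $\Ex\abs{X}^2$. As $Q$ does not depend
on $p_1$ and $\log Q=o(\log p)$, we may take $p_1=\lfloor(p-1)/Q\rfloor$. Let
the first digit name the copy and its vertex of depth $1$, with one value
reserved for the uncovered data, whose center is $0$. The further digits follow
the branch. For $1\le n\le K$ we obtain
$$
E_n\le d\,m_n^{-2/d}(1+CK/d)+1\le d\,p^{-2n/d}(1+CKL/d),
$$
and $\Delta_0=0$.
\end{proof}

\section{Conclusion}

Unlike ultrametric data, Euclidean data cannot be classified hierarchically
without loss. For Gaussian and uniform data, the loss of the best $p$-adic
encoding has order $d^{-2/3}$, against $O(\log d/d)$ for a single clustering.
This order is the same for all primes up to $\exp(d^{2/3})$, and it does not
grow with the number of digits. The encoding is obtained by a probabilistic
construction and is not claimed to be efficiently computable. We have not
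decided whether $d^{2/3}$ times the optimal excess converges. For
$\log p>d^{2/3}$ and unbounded depth, the exact order also remains open.

\end{document}
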